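# Sharp Limits on Luring a Faster Proportional-Navigation Pursuer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well an evader can act as bait for a faster pursuer. In time-constrained cooperative defense, the evader draws the pursuer onto a collision course so that a defender faces a straight-flying target. We determine the limits of this step for nonlinear planar kinematics with constant speeds and perfect state information. The pursuer uses lag-free, unsaturated pure proportional navigation with an unknown time-varying gain in $[N_1,N_2]$, where $N_1>1$. For any positive acceleration limit of the evader, luring is possible from every initial state if and only if $N_1\ge2(1+v_E/v_P)$. If the pursuer's speed across the line of sight exceeds the evader's speed, the luring time is at least proportional to the initial range $r_0$, even with unlimited acceleration. In this regime we find the minimax luring time up to an additive $O(1/r_0)$, and show that laws which never increase the magnitude of the line-of-sight rate can be slower by an arbitrarily large factor. In the same regime, for constant gain and $v_E/v_P\le1/\sqrt2$, we bound in closed form the time margin of a defender launched once the pursuer is lured in the evader's forward half-plane. The bound is asymptotically attained at long range without knowledge of the gain.

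## 1. Introduction

An aircraft threatened by a homing vehicle can help its defender by influencing the path of the threat. The pursuer reacts to the rotation of the line of sight (LOS), and the evader partly controls that rotation. If the rotation stops, a proportional-navigation pursuer flies straight and its arrival time becomes known.

Sinha, Kumar and Mukherjee [1] built a three-agent defense scheme on this observation. Their evader nullifies the LOS rate with a sliding mode law, and their defender then intercepts at a prescribed time or with a prescribed margin. Theorem 1 of [1] asserts a settling time independent of the initial LOS rate. The authors also suggest delaying the defender's launch until the pursuer has been lured. Related nonlinear designs appear in [2, 3]. These works propose particular laws, which leaves open what any law can achieve.

Shima [4] and Prokopov and Shima [5] derived optimal cooperative maneuvers against a known linear guidance law. Tan, Fonod and Shima [6] used two targets to lure two pursuers into collision. These derivations use linearized kinematics. The obstruction studied here arises far from a collision course, where no heading of the evader nullifies the LOS rate. All four aggressive-mode geometries simulated in [1] start in this regime.

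The nonlinear analysis of pure proportional navigation goes back to Guelman [7]. The gain $2(1+v_E/v_P)$ is known from that work and from Ha et al. [8] as a condition for good terminal behavior of the LOS rate. Work on optimal evasion, such as [9], maximizes the miss distance. To our knowledge, neither line of work determines when, or how soon, an exact collision course can be enforced before capture. Our time-optimal analysis uses two classical ideas: Zermelo's navigation problem [10], and the treatment of fast turns as boundary layers [11]. All the estimates we need are proved below.

Under the model of Section 2, our contributions are as follows.

- We give a necessary and sufficient condition on the gain for luring from every initial state. It does not depend on the evader's acceleration limit.
- When no heading nullifies the LOS rate, we prove a lower bound on the luring time that is linear in range and holds for every evader motion. Thus no redesign can provide a fixed luring time for all geometries.
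- In the same regime, we give a bounded feedback law whose worst-case luring time is optimal up to $O(1/r_0)$. It deliberately adds to the LOS rate before cancelling it.
- For constant gain and $v_E/v_P\le1/\sqrt2$, we find the asymptotically largest margin of the delayed launch proposed in [1]. The defender need only be faster than the evader.

Section 2 states the model and objectives. Section 3 decides when luring is always possible, and Section 4 determines how long it takes. Section 5 treats the defender, Section 6 evaluates the bounds, and Section 7 concludes.

## 2. Steered Vehicle Model

The evader, pursuer and defender move in a plane at constant speeds $v_E$, $v_P$ and $v_D$. We write
$$\mu=v_E/v_P=\sin\alpha,\qquad 0<\alpha<\pi/2 .$$
Let $r$ be the pursuer-evader range and $\lambda$ the direction from the pursuer to the evader. The headings relative to this direction are $\delta=\gamma_P-\lambda$ and $\theta=\gamma_E-\lambda$. In the notation of [1], $\delta=\delta_{PE}-\pi$ and $\theta=\delta_{EP}-\pi$.

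The evader observes the state, and its lateral acceleration is bounded by $a_E^{\max}>0$. The pursuer applies
$$a_P=N(t)\,v_P\dot\lambda,\qquad 1<N_1\le N(t)\le N_2<\infty,$$
where $N$ is measurable. The evader knows only $N_1$ and $N_2$, which may coincide.

We measure time in units of $v_E/a_E^{\max}$ and speed in units of $v_P$. The equations of motion become
$$\dot r=-V,\qquad \dot\delta=-(N-1)\frac xr,\qquad \dot\theta=u+\frac xr,\qquad |u|\le1, \tag{1}$$
where
$$V=\cos\delta-\mu\cos\theta,\qquad x=\sin\delta-\mu\sin\theta=-r\dot\lambda .$$
They are invariant under the reflection $(\delta,\theta,u)\mapsto-(\delta,\theta,u)$. The engagement ends if $r$ reaches zero.

The pursuer is *lured* when $r>0$, $x=0$ and $V>0$. From then on, $u=0$ keeps both vehicles on straight lines for every gain history. The *luring time* $T$ is the first such instant, with $T=\infty$ if there is none. Let $T^*$ be the infimum, over causal evader strategies, of the supremum of $T$ over gain histories.

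**Objective 1.** Determine when the evader can lure the pursuer from every initial state.

**Objective 2.** Determine $T^*$ when no evader heading gives $x=0$, that is, when $|\sin\delta_0|>\mu$.

**Objective 3.** Determine the largest time margin for a defender launched at time $T$.

**Lemma 1.** *Let $q=x/r$, $B=N\cos\delta-V$ and $A=N\cos\delta-2V$. Then*
$$\dot x=-Bq-\mu u\cos\theta,\qquad r\dot q=-Aq-\mu u\cos\theta. \tag{2}$$
*If $x=0$, then*
$$|\cos\delta|-\mu|\cos\theta|\ge1-\mu. \tag{3}$$
*Moreover, $\int dt/r=\infty$ along any trajectory followed until capture or for all time.*

*Proof.* Differentiating $x$ and $q$ along (1) gives (2). If $x=0$, then $\cos^2\delta-\mu^2\cos^2\theta=1-\mu^2$. Dividing by $|\cos\delta|+\mu|\cos\theta|\le1+\mu$ gives (3). The last claim follows from $|\dot r|<2$. ∎

In particular, a state with $x=0$ is lured exactly when $|\delta|\le\alpha$ modulo $2\pi$.

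## 3. Strategy of the Evader from an Arbitrary Geometry

By (2), the evader has no direct influence on the LOS rate at the beam aspect $\cos\theta=0$. A global strategy must avoid approaching capture at this aspect.

**Theorem 1.** *For the engagement (1), the evader can lure the pursuer from every initial state, against every gain history in $[N_1,N_2]$, if and only if*
$$N_1\ge2(1+\mu).$$

*Proof.* **Sufficiency.** Put $c=(1-\mu)/2$. By (3) and compactness, there is $x_*>0$ such that $\cos\delta-\mu|\cos\theta|\ge c$ on
$$G=\{|x|\le x_*,\ \cos\delta>0\}.$$
Thus $V\ge c$ and $B\ge c$ on $G$. Since
$$\sin^2\delta-\sin^2\theta=(x+\mu\sin\theta)^2-\sin^2\theta\le\frac{x^2}{1-\mu^2},$$
there is also a constant $C$ such that, on $G$,
$$A\ge2\mu(\cos\delta-|\cos\theta|)\ge-Cx^2. \tag{4}$$

Suppose the state is in $G$ at time $t_0$ and $ux\cos\theta\ge0$ afterwards. Then $\frac d{dt}|x|\le-c|q|$, so the state remains in $G$, and
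$$\int_{t_0}^t|q|\le\frac{|x(t_0)|}{c},\qquad t-t_0\le\frac{r(t_0)}c. \tag{5}$$
The strategy has three ingredients. It stops as soon as the pursuer is lured.

*Final turn.* Call a state in $G$ *terminal* if $|x|+r\le c|\cos\theta|/2$. From such a state the evader holds $u=\operatorname{sign}(x\cos\theta)$. By (5), $\theta$ changes by at most half the starting value of $|\cos\theta|$. Hence $|\cos\theta|$ stays above some $b>0$. As long as $q\ne0$, (2) and (4) give
$$\frac d{dt}|q|\le\frac{Cx^2}{r}|q|-\frac{\mu b}r .$$
The coefficient $Cx^2/r\le Cx_*|q|$ is integrable by (5), whereas $\int dt/r$ diverges. An integrating factor shows that $q$ vanishes before capture.

*Coasting.* If initially $x=0$ and $V<0$, the evader turns until $|x|$ reaches a sufficiently small preset level. This must happen, since otherwise $\delta$ would be almost constant while $\theta$ moves. By reflection, we may therefore assume $x>0$.

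Set $u=0$. By (2), $x$ stays positive. Thus $\delta$ decreases subject to $\sin\delta>-\mu$, and so it converges. It follows that $\int q<\infty$ and that $\theta$ converges. Lemma 1 then forces $x\to0$.

If the limit had $\cos\delta<0$, then (3) and $N\ge2$ would eventually give $B<0$. The positive quantity $x$ would increase, which is impossible. The state therefore enters $G$, and $r\to0$.

If $\lim\cos\theta\ne0$, coasting reaches a terminal state. Otherwise the first inequality in (4) eventually bounds $A$ below by a positive constant, and $q\to0$. Coasting then reaches a state in $G$ with
$$r,\ |q|,\ |\cos\theta|\le\eta:=\min\{x_*,c/20\}. \tag{6}$$
The evader coasts until the state is terminal or satisfies (6).

*Leaving the beam aspect.* At a state satisfying (6), with range $\rho$, the evader turns at full rate for time $\rho/4$. It turns away from the nearest zero of $\cos\theta$, in either direction if it starts at that zero. During the turn $r\ge\rho/2$. While the state is in $G$ and $|q|\le1/2$, we obtain successively
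$$|\cos\theta|\le2\eta,\qquad |x|\le2\eta\rho<x_*,\qquad |q|\le4\eta<1/2 .$$
These bounds therefore persist, and $\theta$ moves away from the zero by between $\rho/8$ and $3\rho/8$.

The evader now coasts again. By (5), $\theta$ changes by at most a further $2\eta\rho/c\le\rho/10$. Hence $\lim\cos\theta\ne0$, and a terminal state is reached.

**Necessity.** Let $N\equiv N_1<2(1+\mu)$. Consider the lured angles $(\delta,\theta)=(\alpha,\pi/2)$ if $N<2$, and $(0,\pi)$ if $N\ge2$. In both cases $1<N\cos\delta/V<2$. Thus $B$, $-A$ and $V$ exceed some $c'>0$ in a neighborhood of these angles.

Start close to them, with $x_0>0$ small and $r_0<c'x_0/2$, so that $q_0>2/c'$. While the angles remain in the neighborhood, (2) gives, for every control,
$$r\dot q\ge c'q-1>0,\qquad \dot x\le-c'q/2 .$$
Consequently $\int q\le2x_0/c'$, and the elapsed time is at most $r_0/c'<x_0/2$. The angles change by $O(x_0)$, so they remain in the neighborhood until capture. Since $q$ increases throughout, the pursuer is never lured. ∎

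The evader's acceleration limit enters only through the choice of units. At or above the threshold, an arbitrarily small limit suffices. Below it, every finite limit fails on an open set of initial states.

## 4. Time-optimal Strategy of the Evader

By reflection, the condition in Objective 2 reduces to
$$\alpha<\delta_0<\pi-\alpha. \tag{7}$$
For $\delta$ in this interval, $x>0$ for every evader heading. Until the first zero of $x$, the angle $\delta$ decreases and stays above $-\alpha$. That zero therefore has $|\delta|\le\alpha$ and is the luring time.

**Remark 1.** If instead $|\delta_0|\le\alpha$ and $r_0>4\pi$, then $T^*\le2\pi$. Indeed, assume $x_0>0$ and take $u=1$. While $x>0$, we have $-\alpha<\delta\le\alpha$ and $\dot\theta\ge1$. Hence $x$ vanishes by the time $\theta$ reaches $\pi/2$ modulo $2\pi$.

### 4.1 Unlimited Lateral Acceleration

**Lemma 2.** *For each $k>0$, there is a unique smooth function $f=f_k$ on $[\alpha,\pi-\alpha]$ with $f(\alpha)=0$ and $g:=kf'>0$ such that*
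$$f\cos\delta+g\sin\delta+\mu\sqrt{f^2+g^2}=1. \tag{8}$$
*It satisfies $f(\delta)(\cos\delta+\mu)<1$. With $\nu=\mu+\cos\alpha$, it also satisfies*
$$f(\delta)\ge\frac{1-e^{-\nu J(\delta)/k}}{\nu},\qquad J(\delta)=\frac1{\cos\alpha}\ln\frac{\sin\frac{\delta+\alpha}2}{\mu\cos\frac{\delta-\alpha}2}. \tag{9}$$

*Proof.* For $g\ge0$, the left side of (8) increases in $g$ at rate at least $\mu$. While $f\ge0$ and $f(\cos\delta+\mu)<1$, it therefore determines a unique positive $g$, smooth in $(f,\delta)$. The bound $g\le(1+f)/\mu$ excludes blow-up.

Suppose that $f(\cos\delta+\mu)$ first reached $1$ at some point. There $g$ would tend to zero, so the derivative of this product would tend to $-f\sin\delta<0$. This is impossible for a function approaching $1$ from below. Thus $f$ exists on the whole interval.

Finally, $\sqrt{f^2+g^2}\le f+g$ gives $kf'\ge(1-\nu f)/(\sin\delta+\mu)$. Since $J(\alpha)=0$ and $J'=1/(\sin\delta+\mu)$, integration gives (9). ∎

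Define smooth functions $m(\delta)>0$ and $\psi(\delta)\in(-\pi,-\pi/2]$ by
$$m=\mu\sqrt{f^2+g^2},\qquad(\cos\psi,\sin\psi)=-\frac{(f,g)}{\sqrt{f^2+g^2}} .$$
At $\delta=\alpha$, we have $f'=1/(2k\mu)$, $m=1/2$ and $\psi=-\pi/2$. Equations (1) and (8) yield the identity
$$1+\frac d{dt}\big(rf(\delta)\big)=m\big(1-\cos(\theta-\psi)\big)-(N-1-k)f'x. \tag{10}$$

**Theorem 2.** *Assume (7), and let $k>0$. Let the gain be any bounded measurable function with $N(t)\le1+k$, not necessarily greater than $1$. Then every measurable heading history of the evader, with no limit on its turn rate, satisfies*
$$T\ge r_0f_k(\delta_0).$$

*Proof.* Represent $\delta$ in $[-\pi,\pi]$. Let $F$ equal $0$ on $[0,\alpha]$, $f$ on $[\alpha,\delta_0]$, and $f(\delta_0)$ on $[\delta_0,\pi]$. Put $W=rF(|\delta|)$.

When $\alpha<|\delta|<\delta_0$, identity (10) and reflection give $\dot W\ge-1$. At almost every other time, $F(|\delta|)$ has zero derivative, so $\dot W=-FV\ge-F(\cos\delta+\mu)>-1$. Since $W(0)=r_0f(\delta_0)$ and $W(T)=0$, the result follows. ∎

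**Remark 2.** Theorem 2 covers saturated proportional navigation, since saturation lowers the effective gain. It also covers the law $a_P=-5\dot r\dot\lambda$ simulated in [1], for which $N(t)=5V\le5(1+\mu)$.

**Remark 3.** The proof of Theorem 1 in [1] requires that $\cos\delta_{EP}$ remain positive and that the commanded acceleration be available. Under (7), one of these conditions must fail once $r_0f(\delta_0)$ exceeds the settling bound stated there.

### 4.2 Bounded Lateral Acceleration

We now show that the coefficient in Theorem 2 is exact, and determine the cost of the turn-rate limit. In this subsection $k=N_1-1$. Constants, including the generic positive constants $c$ and $C$, may depend on $\mu$, $N_1$, $N_2$ and $\delta_0$. The function $\operatorname{sat}$ clips its argument to $[-1,1]$.

**Theorem 3.** *Assume (7), and represent $\theta_0$ so that $\Delta=|\theta_0-\psi(\delta_0)|\le\pi$. As $r_0\to\infty$,*
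$$T^*=r_0f(\delta_0)+m(\delta_0)(\Delta-\sin\Delta)+\frac\pi2+O(1/r_0). \tag{11}$$
*For a sufficiently large constant $K$, this time is guaranteed by applying*
$$u=-\operatorname{sat}\big(r_0(\theta-\psi(\delta))\big) \tag{12}$$
*until $rf(\delta)=\pi/2-K/r_0$, and then $u=-1$ until the pursuer is lured.*

*Proof.* Write $\varepsilon=\theta-\psi(\delta)$.

**Upper bound.** While $r\ge cr_0$, we have $\dot\varepsilon=u+O(1/r_0)$. Under (12), $|\varepsilon|$ therefore decreases at rate $1+O(1/r_0)$ until $|\varepsilon|\le1/r_0$, and it stays in this band. The initial turn takes bounded time.

In the band, $\sin\psi<0$ and $\sin\delta\ge\mu$ give $x\ge\mu/2$. Hence $|d\ln r/d\delta|\le4/(k\mu)$. For small enough $c$, this shows that $r\ge cr_0$ persists throughout the use of (12).

The last term of (10) has a favorable sign because $N\ge1+k$. The initial turn contributes $m(\delta_0)(\Delta-\sin\Delta)+O(1/r_0)$ to $\int m(1-\cos\varepsilon)\,dt$. Afterwards the integrand is $O(r_0^{-2})$. Thus the switch occurs at a time $t_1=O(r_0)$, and more precisely
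$$t_1\le r_0f(\delta_0)+m(\delta_0)(\Delta-\sin\Delta)-\frac\pi2+\frac K{r_0}+O(1/r_0). \tag{13}$$

Let $r_1$ and $\delta_1$ be the values at $t_1$. The following error terms are independent of $K$ once $r_0\ge K$. Since $f'(\alpha)=1/(2k\mu)$,
$$r_1(\delta_1-\alpha)=k\mu\pi-\frac{2k\mu K}{r_0}+O(1/r_0). \tag{14}$$
During the final turn, for bounded $\tau\ge0$,
$$\theta(t_1+\tau)=-\frac\pi2-\tau+O(1/r_0),\qquad x(t_1+\tau)=\mu(1+\cos\tau)+O(1/r_0).$$
Suppose $x$ stays positive until $\theta=-3\pi/2$, which occurs at $\tau_1=\pi+O(1/r_0)$. At that instant,
$$r_1(\delta_1-\delta)\ge k\int_0^{\tau_1}\frac{r_1}r\,x\,d\tau=k\mu\pi+O(1/r_0).$$
For large $K$, comparison with (14) gives $\delta<\alpha$. Then $x=\sin\delta-\mu<0$, a contradiction. Hence $T\le t_1+\pi+O(1/r_0)$, and (13) gives the upper bound.

**Lower bound.** Fix $N\equiv N_1$ and any control, and put $\mathcal E=T-r_0f(\delta_0)$. We may assume $\mathcal E\le\pi m(\delta_0)+\pi/2$, since otherwise there is nothing to prove. Let $t_\alpha\le T$ be the time at which $\delta=\alpha$. By (10),
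$$\mathcal E=\int_0^{t_\alpha}m(1-\cos\varepsilon)\,dt+(T-t_\alpha). \tag{15}$$

Let $d\in[0,\pi]$ be the distance from $\varepsilon$ to $2\pi\mathbb Z$. By (15), outside a set of times of bounded measure we have $t<t_\alpha$ and $d\le1/2$. At those times $x\ge\mu/2$, so $|\dot r|\le4r|\dot\delta|/(k\mu)$. At all other times $|\dot r|<2$. Since $\delta$ is monotone, Gronwall's inequality gives $r\ge cr_0$ on $[0,T]$.

Extend $m=1/2$ and $\psi=-\pi/2$ to $\delta<\alpha$. There,
$$1=m(1-\cos\varepsilon)+\frac{1-\sin\theta}2\ge m(1-\cos\varepsilon)+\frac x{2\mu}.$$
Using $x=r|\dot\delta|/k$ in (15), we obtain
$$\mathcal E\ge I+cr_0\big(\alpha-\delta(T)\big),\qquad I:=\int_0^Tm(1-\cos\varepsilon)\,dt. \tag{16}$$

Consider $\Phi=m(\delta)(d-\sin d)$. We have $|\dot\varepsilon|\le1+C/r_0$, $|\dot m|\le C/r_0$ and $d-\sin d\le C(1-\cos d)$. Therefore, almost everywhere,
$$|\dot\Phi|\le(1+C/r_0)\,m(1-\cos\varepsilon).$$
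Since $I$ is bounded and $T\ge r_0f(\delta_0)$, there is a time at which $\Phi=O(1/r_0)$. Integrating on both sides of that time gives
$$I\ge\Phi(0)+\Phi(T)-O(1/r_0). \tag{17}$$

Let $\eta\in[0,\pi]$ be the angular distance from $\theta(T)$ to $\pi/2$. Then
$$\Phi(T)=\tfrac12(\pi-\eta-\sin\eta)\ge\frac\pi2-\eta .$$
Since $x(T)=0$, we also have $\alpha-\delta(T)\ge\mu(1-\cos\eta)\ge c\eta^2$. Combining these with (16) and (17),
$$\mathcal E\ge\Phi(0)+\frac\pi2-\eta+cr_0\eta^2-O(1/r_0)\ge\Phi(0)+\frac\pi2-O(1/r_0).$$
As $\Phi(0)=m(\delta_0)(\Delta-\sin\Delta)$, this proves (11). ∎

In physical units, (11) reads
$$T^*=\frac{r_0}{v_P}f(\delta_0)+\frac{v_E}{a_E^{\max}}\Big[m(\delta_0)(\Delta-\sin\Delta)+\frac\pi2\Big]+O(1/r_0).$$
Extra acceleration reduces the second term but leaves the first unchanged. The upper gain $N_2$ affects only the remainder.

The heading $\psi$ has $\sin\psi<0$, so the evader's transverse motion adds to the LOS rate. This makes the pursuer turn faster. Only at the end does the evader reverse its heading, passing through the head-on aspect. Sliding mode designs that use $|\dot\lambda|$ as a Lyapunov function cannot raise the LOS rate in this way.

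**Corollary 1.** *Assume (7) and $N\equiv1+k$. Any motion with $|\dot\lambda(t)|\le|\dot\lambda(0)|$ has*
$$T\ge\frac{r_0(\delta_0-\alpha)}{kx_0}.$$
*For every $\mu$ and $k$, the ratio of this bound to $T^*$ is unbounded over initial states.*

*Proof.* The bound follows from $|\dot\delta|\le kx_0/r_0$. For $\theta_0=\pi/2$ we have $x_0\le\delta_0-\alpha$, so the bound is at least $r_0/k$. By Theorem 3, $T^*/r_0\to f(\delta_0)$, and $f(\delta_0)\to0$ as $\delta_0\downarrow\alpha$. ∎

## 5. Time Margin of the Defender

We now consider the delayed launch suggested in [1]. At the luring time, the evader launches the defender from its own position and heading, and then flies straight. As in [1], the pursuer is required to be in the evader's forward half-plane, so $\cos\theta(T)\le0$. The *time margin* is the predicted pursuer-evader collision time minus the time at which the defender meets the pursuer.

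**Theorem 4.** *Assume (7), $\alpha\le\pi/4$, $v_D>\mu$, and a constant gain $N\in[N_1,N_2]$. Put*
$$R=r_0\left(\frac{\sin2\alpha}{\sin(\delta_0+\alpha)}\right)^{1/(N-1)},\qquad w=\sqrt{v_D^2-\mu^2}.$$
*For any acceleration limits of the evader and defender, every delayed launch satisfies*
$$r(T)\le R,\qquad t_{\mathrm{margin}}\le\frac{R\,w}{\cos\alpha\,(w+\cos\alpha)}. \tag{18}$$
*For any fixed positive acceleration limits, one strategy that does not use $N$ attains both bounds up to a factor $1-O(r_0^{-1/2})$ as $r_0\to\infty$.*

*Proof.* Before luring, $-\alpha<\delta\le\delta_0$, so $Q=r^{N-1}/\sin(\delta+\alpha)$ is well defined. From (1),
$$\frac d{dt}\ln Q=-\frac{(N-1)\mu\,[1-\sin(\delta+\alpha-\theta)]}{r\sin(\delta+\alpha)}\le0. \tag{19}$$
At time $T$ we have $\sin(\delta+\alpha)\le\sin2\alpha$, which gives $r(T)\le R$.

Let $z=\sin\delta(T)$, and put
$$s_P=\sqrt{1-z^2},\qquad s_E=\sqrt{\mu^2-z^2},\qquad s_D=\sqrt{v_D^2-z^2}.$$
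The pursuer would reach the evader after a further time $r(T)/(s_P+s_E)$. Interception by the defender after time $\tau$ requires
$$(r(T)-s_P\tau)^2+z^2\tau^2\le v_D^2\tau^2,$$
so $\tau\ge r(T)/(s_P+s_D)$. Subtracting the two times gives
$$t_{\mathrm{margin}}\le\frac{r(T)\,w^2}{(s_D+s_E)(s_P+s_E)(s_P+s_D)}.$$
Each factor in the denominator is smallest at $z^2=\mu^2$. This proves (18).

To attain the bounds, use (12) with $\psi(\delta)$ replaced by $\delta+\alpha-\pi/2$. When $\delta=\alpha$, switch to $u=-1$. On the tracked heading, $x=\cos\alpha\sin(\delta+\alpha)$ is bounded away from zero. As in Theorem 3, the tracking error is at most $1/r_0$ after a bounded initial turn, and $r$ stays comparable to $r_0$. The tracking phase lasts $O(r_0)$.

The final turn starts at $\theta=2\alpha-\pi/2+O(1/r_0)$, and during it $0<\alpha-\delta=O(1/r_0)$. Hence $x$ vanishes before $\theta$ reaches $-3\pi/2$, and within $O(r_0^{-1/2})$ of that angle. In particular, $\cos\theta(T)<0$. By (19), the two turns and the tracking phase reduce $\ln Q$ by $O(1/r_0)$. Therefore
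$$r(T)=R-O(1),\qquad V(T)=\cos\alpha+O(r_0^{-1/2}).$$

The defender now turns toward the pursuer at full rate. This takes bounded time, during which their LOS rotates by $O(1/r_0)$. Their transverse relative speed goes from $\mu-v_D+o(1)<0$ to $\mu+o(1)>0$. The defender stops turning when this speed vanishes. It is then on a collision course with closing speed $\cos\alpha+w+O(1/r_0)$, and it intercepts after time $R/(\cos\alpha+w)+O(1)$. The resulting margin is within $O(\sqrt{r_0})$ of (18). ∎

In the tracking phase, the evader holds the fixed angle $\arccos\mu$ to the pursuer's heading. This is the classical heading of least drift for crossing a current faster than oneself. Neither the evader nor the defender needs an estimate of the pursuer's acceleration, and the condition $v_D>v_P$ of [1] is replaced by $v_D>v_E$.

## 6. Numerical Illustrations

The aggressive-mode examples of [1] use $v_E=100$ m/s, $v_P=300$ m/s, $v_D=400$ m/s and $r_0=10$ km. Thus $\alpha\approx19.47^\circ$. Their initial lead angles are $30^\circ$, $45^\circ$, $60^\circ$ and $75^\circ$, and all satisfy (7) after reflection.

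The table contains rounded evaluations of the closed-form bounds; no simulation is involved. The second column applies Theorem 2 and (9), with $k=17/3$, to the unperturbed pursuer law of [1]. The last two columns apply Theorem 4 to pure proportional navigation with $N=5$.

| $\delta_0$ | Luring time at least | Range at luring at most | Delayed-launch margin at most |
|---|---|---|---|
| $30^\circ$ | 1.4 s | 9.54 km | 19.5 s |
| $45^\circ$ | 2.9 s | 9.14 km | 18.7 s |
| $60^\circ$ | 4.1 s | 8.94 km | 18.3 s |
| $75^\circ$ | 5.1 s | 8.91 km | 18.2 s |

These bounds hold for every evader acceleration limit and scale linearly with $r_0$. The attainment statements in Theorems 3 and 4 are asymptotic in $r_0a_E^{\max}/(v_Pv_E)$, and we do not claim that their remainders are small at 10 km.

## 7. Conclusions

We determined the limits of luring for a slower evader facing ideal pure proportional navigation. Luring is possible from every state exactly when the smallest gain is at least $2(1+v_E/v_P)$. When no heading nullifies the LOS rate, the required time grows linearly with range, and a turn, track and turn strategy achieves the minimax time up to a vanishing error. For constant gain and $v_E/v_P\le1/\sqrt2$, a second strategy asymptotically maximizes the margin of a delayed launch without knowing the gain.

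The exact time-optimal strategy at short range remains open. So does the threshold for global luring when the pursuer has lag or saturation.

## References

[1] A. Sinha, S. R. Kumar and D. Mukherjee, "Three-agent time-constrained cooperative pursuit-evasion," *Journal of Intelligent & Robotic Systems*, 2022, doi:10.1007/s10846-022-01570-y; arXiv:2106.01895.

[2] S. Kumar, S. R. Kumar and A. Sinha, "Cooperative nonlinear guidance strategies for guaranteed pursuit-evasion," arXiv preprint, 2024.

[3] S. Bajpai, A. Sinha and S. R. Kumar, "Cooperative guidance for aerial defense in multiagent systems," arXiv:2510.02087, 2025.

[4] T. Shima, "Optimal cooperative pursuit and evasion strategies against a homing missile," *Journal of Guidance, Control, and Dynamics*, vol. 34, 2011.

[5] O. Prokopov and T. Shima, "Linear quadratic optimal cooperative strategies for active aircraft protection," *Journal of Guidance, Control, and Dynamics*, vol. 36, 2013.

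[6] Z. W. Tan, R. Fonod and T. Shima, "Cooperative guidance law for target pair to lure two pursuers into collision," *Journal of Guidance, Control, and Dynamics*, 2018, doi:10.2514/1.G003357.

[7] M. Guelman, "A qualitative study of proportional navigation," *IEEE Transactions on Aerospace and Electronic Systems*, vol. AES-7, 1971.

[8] I.-J. Ha, J.-S. Hur, M.-S. Ko and T.-L. Song, "Performance analysis of PNG laws for randomly maneuvering targets," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 26, 1990.

[9] J. Z. Ben-Asher and E. M. Cliff, "Optimal evasion against a proportionally guided pursuer," *Journal of Guidance, Control, and Dynamics*, vol. 12, 1989.

[10] E. Zermelo, "Über das Navigationsproblem bei ruhender oder veränderlicher Windverteilung," *Zeitschrift für Angewandte Mathematik und Mechanik*, vol. 11, 1931.

[11] J. Shinar, "On applications of singular perturbation techniques in nonlinear optimal control," *Automatica*, vol. 19, 1983.
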